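# Exact Posterior Recovery in Weighted Naive Bayes: Duplicates, Gaussian Tight Frames, and Nothing Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted naive Bayes raises each marginal likelihood to a power so that shared evidence is counted once. Touza, Njomen Njamen and Guidedi (2026) proved that their weights recover the Bayes posterior when one of several independent features is copied exactly. We determine all cases of exact recovery by non-negative weights in two models of the class effect, with no assumption on the dependence between features. (i) When the classes differ by shifts and the marginals are regular, recovery holds if and only if the weighted features determine the others affinely and form independent blocks, each a set of duplicates or a Gaussian tight frame. (ii) When the classes differ by arbitrary additive log-odds, only duplicates survive, and no regularity is needed. In the shift model with finite variances, a convex programme built from pairwise moments returns exactly the recovering weights whenever any exist, and it is stable under measurement noise. For Gaussian classes of rank $m$ and relative noise variance $\eta$, its excess log-loss is $O(m\eta)$ for any number of features, and no weighting improves this order.

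**Keywords:** naive Bayes, feature weighting, exact posterior recovery, tight frames, Fisher information, Brascamp–Lieb inequality

## Introduction

The naive Bayes (NB) classifier builds a posterior from one-dimensional densities alone. Its weighted version, with priors $\pi_c$ and class-conditional marginal densities $p_{ic}$, reports

$$q_w(c\mid x)\ \propto\ \pi_c\prod_{i=1}^d p_{ic}(x_i)^{w_i},\qquad w\in[0,\infty)^d. \tag{1}$$

For conditionally independent features, $w\equiv1$ gives the Bayes posterior. For dependent features, the exponents are meant to undo the repeated counting of evidence.

The main theorem of Touza et al. (2026) shows that the correction can be perfect. If one of $m$ conditionally independent features appears $r$ times, their ABD-NB classifier gives each copy weight $1/r$, and (1) is the Bayes posterior. Three questions remain. Which other kinds of dependence can be corrected perfectly? Can one rule find the weights in all such cases? Does the guarantee survive when the redundancy is only approximate?

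### Our proposal

We treat exact recovery as an equation for the joint law and solve it. Three observations organise the solution.

1. **Recovery under shifts is a factorisation.** The joint density must be a constant times a product of powers of its own marginals.
2. **The factorisation is rigid.** It forces equality in a Fisher information inequality, and equality leaves only duplicates and Gaussian blocks.
3. **The factorisation is visible in pairs.** When it has a solution, its solutions are those of a linear system in bivariate moments.

### Contributions

- **Classification.** Proposition 1 extends the duplication theorem to a larger family of laws, some with no duplicates at all. Theorem 1 proves that this family is complete for shifts. Theorem 2 gives a distribution-free classification for additive log-odds.
- **A complete weight rule.** Theorem 3 shows that one quadratic programme finds all recovering weights in the shift model, with a Lipschitz error bound.
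- **Sharp stability.** Corollary 2 proves continuity under noise for general laws. Theorem 4 gives matching upper and lower rates for Gaussian classes.

### Organisation

The next two sections review earlier work and formulate the problem. We then define the weight rule, prove the results, work through examples, and discuss limitations.

## Related Work

### Optimality of naive Bayes

Domingos and Pazzani (1997), Hand and Yu (2001) and Zhang (2004) explain why NB can decide correctly under dependence. Bickel and Levina (2004) bound its Gaussian error rate by a condition number. These results concern decisions, whereas we ask for the posterior itself.

### Feature-weighted naive Bayes

Zaidi et al. (2013) fit the exponents by conditional likelihood. Touza et al. (2026) compute them from within-class dependence and prove recovery under duplication. For equicorrelated and equally informative Gaussian features, the exponent $1/(1+(d-1)\rho)$ is also exact; Khanal et al. (2027) give a recent account. That identity uses one special direction of the class effect. We study weights that work for a whole family of class effects, which is what a rule based on within-class dependence needs. We know of no earlier necessary and sufficient condition of this kind.

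### Brascamp–Lieb inequalities

Decompositions of the identity entered the Brascamp–Lieb inequality through Ball (1989). Its extremisers were described by Barthe (1998), Carlen et al. (2004) and Valdimarsson (2008); see also Courtade (2024). The work closest to ours is Carlen and Cordero-Erausquin (2009). Their Theorem 2.2 shows that an extremiser of the entropic inequality satisfies our factorisation (4). Their Proposition 3.3 settles equality in the associated Fisher information inequality.

The block structure in Definition 1 is therefore known as the structure of extremisers, and Lemma 1 is essentially a restatement of that theory. The new point, in Lemma 2, is that *every* regular solution of (4) has this structure. We assume neither extremality nor any relation between the weights and the feature directions.

### Composite likelihoods and scalable frames

Our weight rule minimises the mean squared distance between a composite score and the full score. This criterion comes from score matching (Hyvärinen 2005) and composite likelihood (Lindsay et al. 2011; Huang and Ferrari 2017). For normal marginals it is the quadratic programme of Chen et al. (2015), which measures how far a frame is from being scalable (Kutyniok et al. 2013). We contribute the structural description of its solutions and the guarantees for the posterior.

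## Background and Problem Formulation

### Setting and notation

Let $Y\in\{1,\dots,K\}$ have priors $\pi_c>0$, and let $P_c$ be the law of $X\in\mathbb R^d$ given $Y=c$. The densities $p_{ic}$ are taken with respect to class-independent measures, and $0^0=1$. We say that $w$ *recovers the posterior* if $q_w(c\mid X)=\mathbb P(Y=c\mid X)$ almost surely for every $c$. Feature $i$ is *active* if $w_i>0$.

The *hull* of a law $P$ is the smallest affine subspace carrying it. If its dimension is $m$, we write

$$X=x_0+AZ,\qquad Z\in\mathbb R^m, \tag{2}$$

where $A$ has rank $m$ and rows $a_i^\top$. This is only a choice of coordinates, and $m=d$ is allowed. When a single law is under discussion, $p_i$ denotes its $i$th marginal Lebesgue density. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### The near-duplicate pathology

ABD-NB rescales its weights to have sum $\sum_k[\mathbf 1\{\lambda_k\ge1\}+\lambda_k-\lfloor\lambda_k\rfloor]$, where the $\lambda_k$ are the eigenvalues of the dependence matrix with unit diagonal. Take one feature and one noisy copy, with dependence $D\in(0,1)$. The eigenvalues are $1\pm D$, so the sum is $2$, and by symmetry both weights equal $1$.

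Thus ABD-NB equals plain NB here at every positive noise level. As the noise vanishes, it counts the evidence twice. The same factor appears in Proposition 2 of Touza et al. (2026).

### Design requirements

A weight rule should (R1) recover the posterior whenever some weights do, (R2) use only bivariate information, and (R3) degrade continuously under noise.

## The Score-Weighting Framework

### Stage 1: marginal scores and pairwise moments

**Assumption 1. Regular marginals.** *Each $p_i$ is positive and locally absolutely continuous on $\mathbb R$. The score $s_i=-p_i'(X_i)/p_i(X_i)$ satisfies $J_i=\mathbb Es_i^2<\infty$ and $\mathbb E|X_is_i|<\infty$.*

Normal, logistic, Laplace and Student marginals all qualify. Integration by parts gives $\mathbb Es_i=0$ and $\mathbb EX_is_i=1$, so $J_i>0$.

When every class law satisfies Assumption 1 and has finite variances, define

$$H^{(c)}_{ij}=\operatorname{Cov}_c(X_i,X_j)\,\mathbb E_c[s_is_j],\qquad H=\sum_c\pi_cH^{(c)},\qquad h_i=H_{ii}.$$

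Here the moments and scores in $H^{(c)}$ are those of $P_c$.

### Stage 2: from moments to weights

The *score weights* are any solution of

$$\min_{w\ge0}\ Q(w),\qquad Q(w)=w^\top Hw-2h^\top w. \tag{3}$$

No rescaling follows. For normal marginals with a common correlation matrix $R$, we have $H_{ij}=R_{ij}^2$ and $h=\mathbf 1$. The harmonic weights $1/\sum_jR_{ij}^2$ of Touza et al. are then the row-sum approximation to the system $Hw=\mathbf 1$.

### Computational complexity

Given the scores, estimating $H$ from $n$ observations takes $O(nd^2)$ operations. Problem (3) is a convex quadratic programme in $d$ variables. Prediction takes $O(Kd)$ operations.

## Theoretical Analysis

**Definition 1. Admissible weights.** Let $P$ have marginal Lebesgue densities. A vector $w\ge0$ is *admissible* for $P$ if every feature is almost surely an affine function of the active ones, and the active features split into mutually independent blocks $B$ of the following types.

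- **(D) Duplicates.** The members of $B$ are almost surely affine functions of one another, and $\sum_{i\in B}w_i=1$.
- **(G) Gaussian tight frame.** The vector $X_B$ is jointly normal, and its correlation matrix satisfies $R_B\operatorname{diag}(w_B)R_B=R_B$.

Write $R_B=UU^\top$, where $U$ has full column rank and unit rows $u_i^\top$. The condition in (G) is then equivalent to $\sum_{i\in B}w_iu_iu_i^\top=I$.

**Lemma 1. Factorisation.** *If $w$ is admissible for $P$, then $\sum_iw_i=m$, and $Z$ in (2) has density*

$$f(z)=C\prod_ip_i(x_{0i}+a_i\cdot z)^{w_i}. \tag{4}$$

*The constant $C$ depends only on $A$ and $w$.*

*Proof.* In each block write $X_i=\alpha_i+\sigma_i\,u_i\cdot V_B$, with $\sigma_i>0$ and $|u_i|=1$. In type (D), take $V_B$ to be one member of the block. In type (G), take $V_B$ standard normal of dimension $\operatorname{rank}R_B$.

Stack the $V_B$ into a vector $V$, which has a density. Since $V$ and $Z$ are affine functions of each other, $V=TZ+\tau$ for an invertible $m\times m$ matrix $T$. Regarding the $u_i$ as vectors in $\mathbb R^m$, we have $\sum_iw_iu_iu_i^\top=I$. Taking traces gives $\sum_iw_i=m$.

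The density of $u_i\cdot V$ is $g_i(t)=\sigma_ip_i(\alpha_i+\sigma_it)$. In both types of block, $\prod_{i\in B}g_i(u_i\cdot v)^{w_i}$ is the density of $V_B$. Independence and a change of variables give (4), with $C=|\det T|\prod_i\sigma_i^{w_i}$.

Now let $w$ also be admissible for a law $P'$ with the same matrix $A$, and mark its quantities with primes. For active $i$ we have $a_i=\sigma_iT^\top u_i=\sigma_i'T'^\top u_i'$. Hence $F=(T'^\top)^{-1}T^\top$ satisfies $|Fu_i|=\sigma_i'/\sigma_i$. By concavity of the logarithm,

$$\log\det(F^\top F)=\sum_iw_i\,u_i^\top\log(F^\top F)\,u_i\le\sum_iw_i\log|Fu_i|^2 .$$

This says $C\le C'$, and symmetry gives equality. ∎

**Proposition 1. Recovery beyond duplication.** *Suppose $P_1,\dots,P_K$ have the same hull and $w$ is admissible for each. Then $w$ recovers the posterior.*

*Proof.* By Lemma 1, the density of $Z$ in class $c$ is $C\prod_ip_{ic}(x_i)^{w_i}$, with $C$ independent of $c$. Apply Bayes' formula. ∎

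The duplication theorem of Touza et al. is the case of one block of type (D) together with singletons. The next lemma is the main step towards the converse.

**Lemma 2. Rigidity.** *Let $P$ satisfy Assumption 1. If $Z$ has a density of the form (4) for some $w\ge0$ and $C>0$, then $w$ is admissible for $P$.*

*Proof.* Translate so that $x_0=0$. The active $a_i$ span $\mathbb R^m$, since otherwise $f$ would be constant along a direction and not integrable. So every feature is a linear function of the active ones.

The density $f$ is positive, continuous, and locally absolutely continuous on every line. Its score is

$$S=-\nabla\log f(Z)=\sum_iw_is_ia_i\in L^2.$$

Integration by parts gives

$$\mathbb E[\varphi(Z)S]=\mathbb E\nabla\varphi(Z) \tag{5}$$

for smooth compactly supported $\varphi$. A cut-off extends (5) to smooth bounded $\varphi$ with bounded gradient.

*Step 1: the information matrix.* Take $\varphi(z)=\psi(a_i\cdot z)$ with $\psi\in C_c^\infty(\mathbb R)$. Then

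$$\mathbb E[\psi(X_i)S]=a_i\,\mathbb E\psi'(X_i)=a_i\,\mathbb E[\psi(X_i)s_i].$$

Thus $\mathbb E[S\mid X_i]=s_ia_i$ for every $i$, active or not. Consequently

$$\mathbb E[s_iS]=J_ia_i,\qquad \mathcal J:=\mathbb E[SS^\top]=\sum_iw_iJ_ia_ia_i^\top\succ0. \tag{6}$$

*Step 2: the total weight.* Let $\chi\in C_c^\infty(\mathbb R^m)$ equal $1$ near the origin. Apply the $k$th coordinate of (5) to $z_k\chi(z/n)$ and sum over $k$:

$$\mathbb E[\chi(Z/n)\,Z\cdot S]=\mathbb E\big[m\chi(Z/n)+(Z/n)\cdot\nabla\chi(Z/n)\big].$$

The variable $Z\cdot S=\sum_iw_iX_is_i$ is integrable with mean $\sum_iw_i$. Dominated convergence gives $\sum_iw_i=m$.

*Step 3: equality is forced.* Replace $Z$ by $\mathcal J^{1/2}Z$, so that $\mathcal J=I$, and put $u_i=\sqrt{J_i}\,a_i$. By (6),

$$\sum_iw_iu_iu_i^\top=I,\qquad \mathbb E\big(u_i\cdot S-s_i/\sqrt{J_i}\big)^2=1-|u_i|^2 .$$

Multiply the second identity by $w_i$ and sum. By Step 2 and the trace of the first identity, the result is $m-m=0$. Hence for every active $i$ we have $|u_i|=1$ and $u_i\cdot S=s_i/\sqrt{J_i}$ almost surely.

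The remaining two steps follow the equality analysis of Carlen and Cordero-Erausquin (2009).

*Step 4: each active feature splits off.* By Step 3 and the positivity of $f$, the function $\log f(z)-\log p_i(a_i\cdot z)$ has derivative zero along $u_i$ at Lebesgue-almost every point. It is therefore constant on almost every line parallel to $u_i$, and by continuity on all of them. So $V_i=u_i\cdot Z=\sqrt{J_i}X_i$ is independent of $Z-V_iu_i$.

*Step 5: the blocks.* Join two active indices when $u_i\cdot u_j\ne0$, and let the blocks be the connected components. Their spans $L_B$ are mutually orthogonal, and $\sum_{i\in B}w_iu_iu_i^\top$ is the orthogonal projection $\Pi_B$ onto $L_B$. The product (4) factorises over the $L_B$, so the blocks are independent. If $\dim L_B=1$, the block has type (D).

Suppose $\dim L_B\ge2$ and fix $i\in B$. By connectedness there is $j\in B$ with $\rho=u_i\cdot u_j\notin\{0,\pm1\}$. By Step 4 for $i$, the variable $N=V_j-\rho V_i$ is independent of $V_i$. By Step 4 for $j$, the two variables

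$$V_j=\rho V_i+N,\qquad V_i-\rho V_j=(1-\rho^2)V_i-\rho N$$

are independent.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable with a non-zero coefficient in both is normal (Kagan et al. 1973, Chapter 3). So $V_i$ is normal. Its Fisher information is $1$, hence so is its variance. The factor of $f$ on $L_B$ is therefore proportional to

$$\exp\Big(-\tfrac12\sum_{i\in B}w_i(u_i\cdot z-\mathbb EV_i)^2\Big)=\exp\big(-\tfrac12|\Pi_Bz|^2+\text{an affine function of }\Pi_Bz\big).$$

Thus $\Pi_BZ$ is normal with identity covariance on $L_B$. It follows that $R_B=(u_i\cdot u_j)_{i,j\in B}$, and the block has type (G). ∎

**Theorem 1. Exact posterior recovery under shifts.** *Let $P$ be any law satisfying Assumption 1. Let $L$ be the $m$-dimensional linear space parallel to its hull. Consider problems in which $P_c$ is the translate of $P$ by a vector $\mu_c\in L$. For $w\ge0$ the following are equivalent:*

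*(i) $w$ is admissible for $P$;*

*(ii) $w$ recovers the posterior in every such problem;*

*(iii) $w$ recovers the posterior in one such problem whose differences $\mu_c-\mu_1$ generate a dense subgroup of $L$.*

*When $K\ge m+2$, the density condition in (iii) holds for Lebesgue-almost every $(\mu_c)\in L^K$.*

*Proof.* Proposition 1 gives (i)⇒(ii).

For almost every $m+1$ vectors in $L$, the first $m$ form a basis, and the coordinates of the last, together with $1$, are rationally independent. By Kronecker's theorem these vectors generate a dense subgroup. This proves the last assertion and (ii)⇒(iii).

Assume (iii), and write $\mu_c=A\theta_c$. The function $g(z)=\prod_ip_i(x_{0i}+a_i\cdot z)^{w_i}$ is positive and continuous. So the law of $Z$ under $P$ equals $g\,\nu$ for a locally finite measure $\nu$. In class $c$ the law is $g(z-\theta_c)\,\nu_c(dz)$, where $\nu_c$ is the translate of $\nu$ by $\theta_c$.

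Let $\bar P$ be the unconditional law of $Z$. Recovery says that

$$\pi_cg(z-\theta_c)\,\nu_c(dz)=\frac{\pi_cg(z-\theta_c)}{\sum_k\pi_kg(z-\theta_k)}\,\bar P(dz).$$

Hence $\nu_c$ does not depend on $c$, and $\nu$ is invariant under each translation $\theta_c-\theta_1$. The translations preserving a locally finite measure form a closed group. So $\nu$ is invariant under all translations and is a multiple of Lebesgue measure. This is (4), and Lemma 2 gives (i). ∎

**Corollary 1. Limits of weighting.** *Let $w$ satisfy the conditions of Theorem 1. If no marginal is normal, all blocks are duplicates. If $P$ is not carried by a hyperplane, the features are independent and $w\equiv1$.*

*Proof.* The first claim follows from Definition 1. For the second, $m=d$, so the identity $\sum_iw_iu_iu_i^\top=I_d$ makes the $d$ vectors $\sqrt{w_i}u_i$ orthonormal. Hence $w\equiv1$, the (D) blocks are singletons, and $R_B=I$ in each (G) block. ∎

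We next enlarge the family of class effects. For bounded measurable $\phi=(\phi_1,\dots,\phi_d)$, define the *additive tilt* $P_\phi$ by $dP_\phi/dP\propto\exp\sum_i\phi_i(x_i)$. The log-odds of (1) are always additive, so this is the natural nonparametric family.

**Theorem 2. Exact posterior recovery under additive tilts.** *Let $P$ be any law on $\mathbb R^d$ with no almost surely constant coordinate. A vector $w\ge0$ recovers the posterior for the two classes $(P,P_\phi)$ for every bounded $\phi$ if and only if:*

*(a) the active features split into mutually independent groups, whose members are almost surely measurable functions of one another;*

*(b) the weights in each group sum to $1$;*

*(c) each inactive feature is almost surely a function of a single active feature.*

*Proof.* With $r=dP_\phi/dP$ and expectations under $P$, recovery is the identity

$$r=\prod_i\mathbb E[r\mid X_i]^{w_i}\quad\text{almost surely.} \tag{7}$$

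Under (a) and (c), $r$ is a product of independent mean-one factors, one for each group. For active $i$, $\mathbb E[r\mid X_i]$ is the factor of its group. Then (b) gives (7).

For necessity, assume (7) for all $\phi$. Below, $i$ always denotes an active index.

*Step 1: one event.* Fix any $j$ and an event $F\in\sigma(X_j)$ with $\alpha=P(F)\in(0,1)$. Put $\beta_i=P(F\mid X_i)$ and $W=\sum_iw_i$. Apply (7) to $r\propto\mathbf 1_F+t\mathbf 1_{F^c}$. Almost surely on $F$,

$$\prod_i\big(\beta_i+t(1-\beta_i)\big)^{w_i}=\big(\alpha+t(1-\alpha)\big)^{W-1}$$

for all rational $t>0$, and hence for all $t>0$.

Take logarithmic derivatives to obtain an identity of rational functions of $t$. On the left, each $\beta_i<1$ contributes a pole at $-\beta_i/(1-\beta_i)$ with residue $w_i>0$, so no poles cancel. On the right, the only possible pole is at $-\alpha/(1-\alpha)$, with residue $W-1$. Thus $\beta_i\in\{\alpha,1\}$ on $F$, and the indices with $\beta_i=1$ have total weight $1$. The same argument applies to $F^c$. Therefore

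$$\beta_i\in\{\alpha,\mathbf 1_F\},\qquad\sum_iw_i\mathbf 1\{\beta_i\ne\alpha\}=1\quad\text{almost surely.} \tag{8}$$

*Step 2: conditional laws.* Let $\lambda$ be the law of $X_j$, and $\kappa$ its regular conditional law given $X_i$. Let $\mathcal G$ be the countable algebra generated by the rational half-lines. By (8), almost surely $\kappa(G)\in\{0,\lambda(G),1\}$ for all $G\in\mathcal G$.

If $\kappa$ is not a point mass, choose $G_0\in\mathcal G$ with $0<\kappa(G_0)<1$. For every $G\in\mathcal G$, both $\kappa(G\cap G_0)$ and $\kappa(G\setminus G_0)$ are below $1$. Each is therefore at most the corresponding value of $\lambda$. So $\kappa(G)\le\lambda(G)$, and taking complements gives $\kappa=\lambda$.

Let $E_{ij}\in\sigma(X_i)$ be the event that $\kappa$ is a point mass. Since $\kappa=\lambda$ off $E_{ij}$, this event is independent of $X_j$. Also $E_{ij}=\{\beta_i\ne\alpha\}$ almost surely, so

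$$\sum_iw_i\mathbf 1_{E_{ij}}=1\quad\text{almost surely.} \tag{9}$$

*Step 3: active pairs.* Let $j$ be active, and suppose $e=P(E_{ij})\in(0,1)$. The event $F'=\{\beta_i=1\}\in\sigma(X_i)$ equals $F\cap E_{ij}$ almost surely. Thus $P(F')=e\alpha$ and $P(F'\mid X_j)=e\mathbf 1_F$. Since $e\notin\{0,e\alpha,1\}$, this contradicts (8) with $i$ and $j$ exchanged.

So $X_j$ is either independent of $X_i$ or a function of it, and not both. By symmetry, two active features are either independent or functions of one another. This defines the groups, and (9) gives (b).

*Step 4: mutual independence.* Dividing (7) for $\phi+\psi$ by (7) for $\phi$ shows that the hypothesis also holds with base law $P_\phi$. This law has the same null sets as $P$, hence the same groups. So representatives of different groups are pairwise independent under every $P_\phi$.

Take events $F_1,\dots,F_n$ of positive probability from $n\ge3$ different groups, and assume inductively that any $n-1$ groups are independent. Tilt by $-t\sum_{l\ge3}\mathbf 1_{F_l^c}$ and let $t\to\infty$. The tilted laws converge in total variation to $P(\cdot\mid F_3\cap\dots\cap F_n)$. Hence $F_1$ and $F_2$ are independent under this conditional law. The induction hypothesis then gives $P(\bigcap_lF_l)=\prod_lP(F_l)$. This proves (a).

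*Step 5: inactive features.* Up to null sets, $E_{ij}$ depends on $i$ only through its group. By (b), equation (9) says that a sum of independent indicators, one for each group, equals $1$. Its variance is zero, so each indicator is constant and one of them equals $1$. This proves (c). ∎

We now show that the score weights meet requirements R1–R3.

**Theorem 3. Completeness and stability of the score weights.** *Let every $P_c$ satisfy Assumption 1 and have finite variances. Let $\mathcal W$ be the set of weights admissible for all $P_c$.*

*(i) Problem (3) is convex and has a solution.*

*(ii) If $\mathcal W\ne\emptyset$, its solution set is exactly $\mathcal W$, and $\mathcal W=\{w\ge0:Hw=h\}$.*

*(iii) If $\mathcal W\neq\emptyset$, there are $\varepsilon_0,\kappa>0$ with the following property. Replace $(H,h)$ in (3) by $(\hat H,\hat h)$, where $\hat H$ is symmetric and $\max(\|\hat H-H\|,|\hat h-h|)\le\varepsilon\le\varepsilon_0$. Then every solution $\hat w$ satisfies $\operatorname{dist}(\hat w,\mathcal W)\le\kappa\varepsilon$.*

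*Proof.* (i) Fix a class, and choose $Z$ in (2) centred with identity covariance. Then $a_i\cdot a_j=\operatorname{Cov}_c(X_i,X_j)$. For $S_w=\sum_iw_is_ia_i$ we have

$$\mathbb E_c|S_w|^2=w^\top H^{(c)}w,\qquad\mathbb E_c[Z\cdot S_w]=\sum_iw_i .$$

By Cauchy–Schwarz, $w^\top H^{(c)}w\ge(\sum_iw_i)^2/d$. So $Q$ is convex and coercive on the orthant.

(ii) Let $w^0\in\mathcal W$. By Lemma 1, $S_{w^0}$ is the score of $Z$ in class $c$. By (6),

$$(H^{(c)}w^0)_i=a_i\cdot\mathbb E_c[s_iS_{w^0}]=J_i|a_i|^2=H^{(c)}_{ii}.$$

Thus $Hw^0=h$, and

$$Q(w)-Q(w^0)=(w-w^0)^\top H(w-w^0)=\sum_c\pi_c\,\mathbb E_c|S_w-S_{w^0}|^2 .$$

The middle expression vanishes exactly when $Hw=h$. The last vanishes exactly when, in every class, $\sum_i(w_i-w_i^0)\log p_{ic}(x_i)$ is constant on the hull. That is the statement that $w$ satisfies (4) in every class. By Lemmas 1 and 2, it is equivalent to $w\in\mathcal W$.

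(iii) Hoffman's (1952) bound for the non-empty polyhedron $\mathcal W$ gives $\kappa_0>0$ with $\operatorname{dist}(v,\mathcal W)\le\kappa_0|Hv-h|$ for all $v\ge0$. Let $w\in\mathcal W$ be nearest to $\hat w$. Put $e=\hat w-w$ and $\kappa_1=\kappa_0^2\|H\|$.

Optimality of $\hat w$ gives $e^\top(\hat H\hat w-\hat h)\le0$. Since $|w|\le\sum_iw_i\le d$,

$$|e|^2\le\kappa_1\,e^\top He=\kappa_1\,e^\top(H\hat w-h)\le\kappa_1\varepsilon|e|\,(|e|+d+1).$$

Take $\varepsilon_0=1/(2\kappa_1)$ and $\kappa=2\kappa_1(d+1)$. ∎

**Remark 1.** Under $r$-fold duplication, the solution of least norm gives each copy weight $1/r$. For normal marginals, sample correlations and part (iii) give $\operatorname{dist}(\hat w,\mathcal W)=O_P(n^{-1/2})$. The consistency theorem of Touza et al. excludes positive integer eigenvalues, so it does not cover exact duplication.

**Corollary 2. Continuity under noise.** *In Theorem 3, suppose the classes have a common hull and $\mathcal W\ne\emptyset$. Let $X^t=X+tN$, where $N$ is independent of $(X,Y)$ and has finite variances. Compute the marginals and any score weights $w^t$ from the law of $(X^t,Y)$. Then the resulting posterior (1), evaluated at $X^t$, converges almost surely to $\mathbb P(Y=\cdot\mid X)$ as $t\to0$.*

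*Proof.* Work within one class. The noisy marginal is $p_i^t(x)=\mathbb Ep_i(x-tN_i)$. Since $p_i'\in L^1$, the density $p_i$ is bounded and uniformly continuous, so $p_i^t\to p_i$ uniformly. By Fubini's theorem, the noisy score is $s_i^t=\mathbb E[s_i\mid X_i^t]$.

For every bounded continuous $\psi$,

$$\|s_i-s_i^t\|_{L^2}\le\|s_i-\psi(X_i^t)\|_{L^2}\longrightarrow\|s_i-\psi(X_i)\|_{L^2}.$$

The limit can be made arbitrarily small, so $s_i^t\to s_i$ in $L^2$. Hence the coefficients of (3) converge, and Theorem 3(iii) gives $\operatorname{dist}(w^t,\mathcal W)\to0$.

Finally, $\log p_{ic}^t(X_i^t)\to\log p_{ic}(X_i)$ almost surely. The set $\mathcal W$ is bounded, and each of its points recovers the posterior by Proposition 1. The claim follows. ∎

For Gaussian classes we can determine the rate. Given observed features $\tilde X$, define the *excess log-loss* as

$$\mathcal E(w)=\mathbb E\log\frac{\mathbb P(Y\mid\tilde X)}{q_w(Y\mid\tilde X)},$$

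where $q_w$ uses the marginals of $\tilde X$.

**Theorem 4. Sharp rate under noise.** *Let $P_c=\mathcal N(\mu_c,\Sigma)$, where $\Sigma$ has rank $m$ and positive diagonal. Suppose the mean differences lie in the range of $\Sigma$ and have Mahalanobis length at most $\Delta$, and that an admissible weight vector exists.*

*Observe $\tilde X=X+N$, where $N$ is centred normal and independent of $(X,Y)$, with arbitrary correlations and $\operatorname{Var}N_i\le\eta\Sigma_{ii}$. Assume $m\eta\le1$.*

*(i) For every $d$, any score weights $\hat w$ of the noisy law satisfy*

$$\mathcal E(\hat w)\le\tfrac94(K-1)\,\Delta^2\big(1+\tfrac14\Delta^2\big)\,m\eta .$$

*(ii) For each $\Delta>0$ there is $c(\Delta)>0$ with the following property. For all $m\ge2$ and $0<\eta\le1/m$, some two-class problem of this kind has $\mathcal E(w)\ge c(\Delta)\,m\eta$ for every $w$.*

*Proof.* (i) Represent signal and noise by one vector $V\in\mathbb R^m\oplus\mathbb R^d$, with $V\mid Y=c\sim\mathcal N(\theta_c,I)$ and $\theta_c\in\mathbb R^m$. Let $\Pi$ be the projection onto $\mathbb R^m$. Up to a class-independent affine map, $\tilde X_i=e_i\cdot V$, where

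$$e_i=\frac{u_i+n_i}{\sqrt{1+|n_i|^2}},\qquad u_i\in\mathbb R^m,\quad|u_i|=1,\quad n_i\perp\mathbb R^m,\quad|n_i|^2\le\eta .$$

Put $M_w=\sum_iw_ie_ie_i^\top$. Then $Q(w)=\|M_w\|_F^2-2\operatorname{tr}M_w$, so

$$\|M_w-\Pi\|_F^2=Q(w)+m+2\operatorname{tr}\big((I-\Pi)M_w\big). \tag{10}$$

Let $w^0$ be admissible for the clean law. By (4), $\sum_iw_i^0u_iu_i^\top=\Pi$. For $w_i'=w_i^0(1+|n_i|^2)$ we have

$$M_{w'}=\Pi+B+B^\top+D,\qquad B=\sum_iw_i^0u_in_i^\top,\qquad D=\sum_iw_i^0n_in_i^\top .$$

Let $\tau=\operatorname{tr}D\le m\eta$. The matrix with rows $\sqrt{w_i^0}\,u_i^\top$ has operator norm $1$, so $\|B\|_F^2\le\tau$. Also $\|D\|_F\le\tau$. Thus $\|M_{w'}-\Pi\|_F^2\le2\tau+\tau^2$, and (10) gives

$$Q(\hat w)+m\le Q(w')+m\le\tau^2\le m\eta .$$

Write $F=M_{\hat w}-\Pi$, $x=\|F\|_F$ and $y=\sqrt{m\eta}$. Since $\hat w\ge0$,

$$\operatorname{tr}\big((I-\Pi)M_{\hat w}\big)\le\eta\operatorname{tr}(\Pi M_{\hat w})\le\eta(m+\sqrt m\,x)\le y^2+xy .$$

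Now (10) gives $x^2\le3y^2+2xy$, so $x\le3y$.

Put $\zeta=V-\theta_Y$ and $\delta_c=\theta_c-\theta_Y$. Up to a term independent of $c$, the weighted score of class $c$ differs from the Bayes score given $V$ by

$$\epsilon_c=\delta_c^\top F\zeta-\tfrac12\delta_c^\top F\delta_c .$$

Here $\epsilon_Y=0$ and $\mathbb E[\epsilon_c^2\mid Y]\le x^2(\Delta^2+\Delta^4/4)$.

Hoeffding's (1963) lemma states that $\log\mathbb Ee^{\xi}-\mathbb E\xi\le(b-a)^2/8$ when $a\le\xi\le b$. Applied under $\mathbb P(\cdot\mid V)$, it gives

$$\mathrm{KL}\big(\mathbb P(\cdot\mid V)\,\big\|\,q_{\hat w}\big)\le\tfrac18\big(\max_c\epsilon_c-\min_c\epsilon_c\big)^2\le\tfrac14\sum_c\epsilon_c^2 .$$

Since $\tilde X$ is a function of $V$, the expectation of the left side is at least $\mathcal E(\hat w)$. Together with $x^2\le9m\eta$, this proves (i).

(ii) Take equal priors and $Z\mid Y\sim\mathcal N(\pm\delta/2,I_m)$, where $\delta=\Delta(0,1,\dots,1)/\sqrt{m-1}$. Let $g$ be an independent standard normal variable, and observe

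$$\tilde X_0=Z_1,\qquad\tilde X_i=Z_i+\sqrt\eta\,g\quad(1\le i\le m).$$

The clean features are independent apart from one duplicate. The noisy features determine $Z$.

The marginals of $\tilde X_0$ and $\tilde X_1$ do not depend on the class. So every $q_w$ is a function of $(\tilde X_2,\dots,\tilde X_m)$, whose squared Mahalanobis separation is $\Delta^2/(1+(m-1)\eta)$.

Let $I(s)$ be the mutual information between a uniform sign $\xi$ and $\sqrt s\,\xi+g$. With $s=\Delta^2/4$, it follows that

$$\mathcal E(w)\ge I(s)-I\Big(\frac{s}{1+(m-1)\eta}\Big).$$

Guo et al. (2005) prove that $I'=\tfrac12\operatorname{mmse}$, where the minimum mean squared error for estimating $\xi$ is positive and non-increasing in $s$. The two arguments of $I$ differ by at least $sm\eta/4$. Hence $\mathcal E(w)\ge\tfrac18s\operatorname{mmse}(s)\,m\eta$. ∎

## Worked Examples

### Exact recovery without duplicates

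Let $T_1,\dots,T_k$, with $k\ge3$, be conditionally independent normal readings. They have precisions $\tau_a$ and arbitrary class means. Use all contrasts $X_{ab}=T_a-T_b$ as features, with weights

$$w_{ab}=\frac{\tau_a+\tau_b}{\sum_l\tau_l}.$$

If $\bar t$ denotes the precision-weighted mean of $t$, then

$$\sum_{a<b}w_{ab}\frac{(t_a-t_b)^2}{\tau_a^{-1}+\tau_b^{-1}}=\sum_a\tau_a(t_a-\bar t)^2 .$$

The right side is the Mahalanobis form of the contrast vector. So (4) holds and the posterior is recovered, although no two features are duplicates.

For $k=4$ and equal precisions, the exact weight is $1/2$. The absolute correlation matrix has eigenvalues $3,1,1,1,0,0$, so Pearson-based ABD-NB with its correction switched on uses $2/3$.

### Correlations do not determine the weights

Take the features $Z_1,\ Z_2,\ Z_1+Z_2,\ Z_1-Z_2$. If $Z_1$ and $Z_2$ are independent standard logistic variables, no marginal is normal, and they are the only independent pair. The only admissible vector is then $(1,1,0,0)$.

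If instead the sum and the difference are independent standard logistic variables, the only admissible vector is $(0,0,1,1)$. The two laws have the same correlation matrix. No rule based on that matrix alone can satisfy R1, which is why (3) uses scores.

### The hypotheses of Theorem 1

Let $\varphi$ be the standard normal density. The law $\varphi(x_1)\varphi(x_2)(1+\sin x_1\sin x_2)$ has dependent standard normal coordinates. Plain NB nevertheless recovers the posterior for all shifts in $2\pi\mathbb Z^2$. So the density condition in (iii) cannot be omitted.

For a single uniform feature, every positive exponent recovers the posterior under all shifts. So some regularity is needed as well.

## Discussion

### What the results support

Whether duplication is the only correctable dependence is decided by the class effect. It is the only one when all additive effects must be handled. Under shifts, exactly one further structure appears, the Gaussian tight frame. Both posteriors are unchanged by a class-independent injective recoding of each feature, so Theorem 1 also covers models that become shift models after such a recoding.

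### Limitations

The converses use non-negative weights and concern families of class effects. For one fixed pair of classes, other weights may be exact. The constants in Theorem 3(iii) depend on the law, and the sharp noise rate is proved only for Gaussian classes. For non-normal marginals the scores must be estimated, and we do not analyse that step. We report no experiments.

### Practical guidance

With Gaussian factors, square the entries of the within-class correlation matrix and solve (3) with $h=\mathbf 1$. If the features are dependent but satisfy no affine relation, Corollary 1 rules out exact recovery under all shifts. A richer model is then needed for exact probabilities.

## Conclusion

We have extended the duplication theorem for weighted naive Bayes to necessary and sufficient conditions under shifts and under additive tilts. In the shift model, one pairwise convex programme finds every recovering weight vector. It is continuous under noise and attains the optimal order of excess log-loss for Gaussian classes.

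Two questions remain open: the classification for signed exponents, and the weakest regularity under which Lemma 2 holds.

## References

- Ball K (1989) Volumes of sections of cubes and related problems. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376. Springer, pp. 251–260.
- Barthe F (1998) On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134: 335–361.
- Bickel PJ and Levina E (2004) Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* 10: 989–1010.
- Carlen EA and Cordero-Erausquin D (2009) Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19: 373–405. Numbering follows arXiv:0710.0870.
- Carlen EA, Lieb EH and Loss M (2004) A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis* 14: 487–520.
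- Chen X, Kutyniok G, Okoudjou KA, Philipp F and Wang R (2015) Measures of scalability. *IEEE Transactions on Information Theory* 61. arXiv:1406.2137.
- Courtade TA (2024) Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615.
- Domingos P and Pazzani M (1997) On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning* 29: 103–130.
- Guo D, Shamai S and Verdú S (2005) Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51: 1261–1282.
- Hand DJ and Yu K (2001) Idiot's Bayes—not so stupid after all? *International Statistical Review* 69: 385–398.
- Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.
- Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49: 263–265.
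- Huang Z and Ferrari D (2017) Fast construction of efficient composite likelihood equations. arXiv:1709.03234.
- Hyvärinen A (2005) Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6: 695–709.
- Kagan AM, Linnik YV and Rao CR (1973) *Characterization Problems in Mathematical Statistics*. Wiley.
- Khanal M, Teh FCE, Elenberg K and Dubrawski A (2027) They train the fusion. We measure it. arXiv:2612.48577.
- Kutyniok G, Okoudjou KA, Philipp F and Tuley EK (2013) Scalable frames. *Linear Algebra and its Applications* 438: 2225–2238.
- Lindsay BG, Yi GY and Sun J (2011) Issues and strategies in the selection of composite likelihoods. *Statistica Sinica* 21: 71–105.
- Touza I, Njomen Njamen DA and Guidedi K (2026) Adaptive dependence-weighted naïve Bayes for robust and calibrated probabilistic classification. Preprint.
- Valdimarsson SI (2008) Optimisers for the Brascamp–Lieb inequality. *Israel Journal of Mathematics* 168: 253–274.
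- Zaidi NA, Cerquides J, Carman MJ and Webb GI (2013) Alleviating naive Bayes attribute independence assumption by attribute weighting. *Journal of Machine Learning Research* 14: 1947–1988.
- Zhang H (2004) The optimality of naive Bayes. In: *Proceedings of the 17th International FLAIRS Conference*. AAAI Press.
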